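\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\la}{\lambda}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ud}{\underline{d}}
\newcommand{\Pd}{\CC[\la]^{m\times(m+n)}_{\ud}}
\newcommand{\db}{\bar\partial}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The largest robustness radius of minimal bases\\ with given row degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dopico and Van Dooren proved that a generic $m\times(m+n)$ polynomial matrix with row degrees at most $d_1,\ldots,d_m$ is a minimal basis whose right minimal indices differ by at most one, and they gave neighborhoods in which these properties persist. We determine, up to absolute constants, how large such neighborhoods can be. Perturbations are complex and respect the degree bounds, which are not all zero, and $\|\cdot\|$ is the Frobenius norm of the coefficients. Let
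\[
\Lambda=m+\sum_i d_i+\frac1n\sum_{i,j}\min\{d_i,d_j\}.
\]
We prove that (1) every minimal basis $M(\la)$ with these row degrees is within distance $C\|M\|/\sqrt\Lambda$ of a matrix that is not a minimal basis, and (2) there is an explicit real matrix $M(\la)$ that remains a minimal basis, with right minimal indices differing by at most one, under all perturbations smaller than $c\|M\|/\sqrt\Lambda$. The constants $c,C>0$ do not depend on $m$, $n$, or the degrees. The radii that Dopico and Van Dooren obtain from trimmed Sylvester matrices never exceed an expression of the same form with $\max$ in place of $\min$, and so they can miss the optimal order by an unbounded factor.
\end{abstract}

\section{Introduction}

Minimal bases \cite{For75} are the polynomial bases of least total degree of rational vector spaces. Their behavior under perturbations matters, for instance, in the backward error analysis of polynomial eigenvalue problems \cite{DLPV}. Van Dooren and Dopico \cite{VD} developed a perturbation theory for minimal bases of bounded degree, and extended it in \cite{DV} to $m\times(m+n)$ matrices whose rows have individual degree bounds $d_1,\ldots,d_m$. In that space the generic matrices are those of \emph{full-trimmed-Sylvester-rank}. They are the minimal bases that attain all the degree bounds and whose right minimal indices are almost homogeneous, i.e., differ by at most one. Theorems 7.2 and 7.3 of \cite{DV} provide, in terms of singular values of trimmed Sylvester matrices, radii within which minimality and almost homogeneity are preserved. The second radius is shown there to be sharp when $\sum_i d_i\le n$.

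In this paper we ask how large any estimate of this kind could be. Given $n$ and the row degrees, how robust is the most robust minimal basis of unit norm? For complex perturbations, and in the Euclidean metric on coefficients used in \cite[Section 6]{DV}, the answer is
\[
\Bigl(m+\sum_{i}d_i+\frac1n\sum_{i,j}\min\{d_i,d_j\}\Bigr)^{-1/2},
\]
up to absolute constant factors. The answer is the same whether we ask only for minimality to be preserved or for almost homogeneity as well, however unbalanced the row degrees are. The first two terms come from a simple average on the unit circle. The double sum is the essential one. It shows that many rows of comparable degree force a minimal basis to be ill conditioned, whereas rows of very different degrees hardly interact.

Most earlier work on these distances concerns a given matrix. The distance to uncontrollability has a classical singular value characterization \cite{Eis}, and \cite{NP} surveys this and related nearness problems. For two scalar polynomials, measures of coprimeness are compared with Sylvester matrices in \cite{BLM,FHRT}. Dependence on the size has been computed for particular families. For example, a chain of $m$ integrators is at distance of order $1/m$ from uncontrollability \cite[Lemma B.1]{TP}. Minimal bases with prescribed row degrees and right minimal indices were constructed from zigzag matrices in \cite{DDMV}, with algebraic rather than metric aims. We know of no previous determination of the optimal radius as a function of the row degrees.

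Our proofs use complex analysis in place of Sylvester matrices, and they borrow several ideas. The differential identities for the pseudoinverse in Section \ref{sec:upper} are familiar from the matrix corona problem (see, e.g., \cite{TW}). The slowly varying majorant in that section is a frequency envelope in the sense of Tao \cite{Tao}. Lemma \ref{lem:energy} is a special case of the Chern--Weil formula for subbundles \cite{Kob}, which we prove directly. The rows of largest degree in our construction form a zigzag matrix as in \cite{DDMV}.

Section \ref{sec:prelim} defines the two radii and states the main theorem. Section \ref{sec:upper} proves the bound that is valid for all minimal bases. Section \ref{sec:crit} gives a sufficient condition for the robustness of almost homogeneous indices, and Section \ref{sec:constr} constructs matrices that satisfy it with optimal parameters. Section \ref{sec:comp} compares the result with the estimates in \cite{DV}, and Section \ref{sec:concl} contains the conclusions.

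\section{Preliminaries and the two robustness radii}\label{sec:prelim}

Throughout, $m,n\ge1$, and $\ud=(d_1,\ldots,d_m)$ is a list of nonnegative integers, not all zero. We set
\[
D=\sum_{i=1}^m d_i,\qquad \Omega=\sum_{i,j=1}^m\min\{d_i,d_j\},\qquad \Lambda=m+D+\frac{\Omega}{n}.
\]
The space $\Pd$ consists of the $m\times(m+n)$ polynomial matrices $M(\la)$ whose $i$th row $R_i(\la)$ has degree at most $d_i$. The constant matrix $M_{\ud}$ has as its $i$th row the coefficient of $\la^{d_i}$ in $R_i(\la)$. The trimmed Sylvester matrix $T_k(M)$, of size $(km+D)\times k(m+n)$, represents multiplication by $M(\la)$ in the monomial bases. It maps vectors of degree less than $k$ to vectors whose $i$th entry has degree less than $k+d_i$. In particular, the rows of $T_1(M)$ are the coefficients of the rows of $M(\la)$.

For a polynomial matrix or vector, $\|\cdot\|$ denotes the Euclidean norm of all its coefficients, so that $\|M\|=\|T_1(M)\|_F$. For constant matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral norm, the Frobenius norm, and the sum of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The operators $\partial$ and $\db$ are the derivatives with respect to $\la$ and $\bar\la$, and $dA$ is area measure. We always put $u=\log|\la|$, and $\av{f}_u$ is the mean of $f$ on the circle $|\la|=e^u$.

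Let $\mathcal B\subset\Pd$ be the set of minimal bases with row degrees exactly $\ud$. Let $\mathcal G$ be the set of full-trimmed-Sylvester-rank matrices, i.e., of those for which every $T_k(M)$ has full rank. We need the following known facts.

\begin{theorem}\label{thm:known} Let $M(\la)\in\Pd$.
\begin{itemize}
\item[\rm(a)] {\rm\cite{For75}} $M\in\mathcal B$ if and only if $M_{\ud}$ and all the matrices $M(\la_0)$, $\la_0\in\CC$, have rank $m$. The analogous criterion holds for bases arranged as columns. If $M\in\mathcal B$, then its $n$ right minimal indices, i.e., the degrees in a minimal basis of its right null space, add up to $D$.
\item[\rm(b)] {\rm\cite[Corollary 4.3]{DV}} $M\in\mathcal B$ if and only if some $T_k(M)$ has full row rank.
\item[\rm(c)] {\rm\cite[Theorem 5.3]{DV}} $M\in\mathcal G$ if and only if $M\in\mathcal B$ and its right minimal indices differ by at most one.
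\item[\rm(d)] {\rm\cite[Corollary 7.4]{DV}} If $D\le n$, then $M\in\mathcal G$ if and only if $T_1(M)$ has full row rank.
\end{itemize}
\end{theorem}

\begin{definition}
The robustness radii of $M(\la)\in\Pd$ are
\[
\delta(M)=\inf\{\|\Delta\|:M+\Delta\notin\mathcal B\},\qquad
\delta_*(M)=\inf\{\|\Delta\|:M+\Delta\notin\mathcal G\},
\]
where $\Delta(\la)$ ranges over $\Pd$.
\end{definition}

Clearly $\delta_*(M)\le\delta(M)$. Minimal bases outside $\mathcal B$ are limits of matrices that are not minimal bases \cite[Theorem 7.2(a)]{DV}, so $\delta(M)$ is also the distance to the latter matrices. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m,n\ge1$ and all lists $\ud$ with $D>0$, the following statements hold.
\begin{itemize}
\item[\rm(a)] Every $M(\la)\in\Pd$ satisfies $\delta_*(M)\le\delta(M)\le C\|M\|/\sqrt\Lambda$.
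\item[\rm(b)] There is a matrix $M(\la)\in\mathcal G$, whose nonzero entries are monomials with real coefficients, such that $\delta(M)\ge\delta_*(M)\ge c\|M\|/\sqrt\Lambda$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:values}
If all the degrees equal $d$, then $\Lambda\asymp md(1+m/n)$. If $\ud=(L,1,\ldots,1)$ with $L\ge1$, then $\Lambda\asymp L+m+m^2/n$. If $d_i=2^i$, then $\Lambda\asymp D$ for all $m$ and $n$.
\end{example}

We close the section by adapting a standard formula (compare \cite{Eis} and \cite[Section 9.1]{NP}) to given row degrees. Put
\[
w_d(\la)=\Bigl(\sum_{l=0}^d|\la|^{2l}\Bigr)^{1/2},\qquad W(\la)=\diag(w_{d_1}(\la),\ldots,w_{d_m}(\la)).
\]

\begin{lemma}\label{lem:formula}
We have $\delta(M)=\inf_{\la\in\CC}\sigma_m(W(\la)^{-1}M(\la))$. The value of $\delta(M)$ does not change if perturbations are measured by $\|T_1(\Delta)\|_2$.
\end{lemma}

\begin{proof}
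Since $\sigma_m(W^{-1}M)\to\sigma_m(M_{\ud})$ as $|\la|\to\infty$, the infimum is positive exactly when $M\in\mathcal B$. We can write $W(\la)^{-1}\Delta(\la)=L(\la)T_1(\Delta)$, where $L(\la)$ has orthonormal rows. Hence a perturbation changes the infimum by at most $\|T_1(\Delta)\|_2\le\|\Delta\|$. Conversely, let $\sigma xy^*$ be the last term of a singular value decomposition of $W(\la_0)^{-1}M(\la_0)$. The choice $T_1(\Delta)=-\sigma L(\la_0)^*xy^*$ has size $\sigma$ in both norms and makes $(M+\Delta)(\la_0)$ rank deficient.
\end{proof}

\section{A bound on the robustness of all minimal bases}\label{sec:upper}

This section proves Theorem \ref{thm:main}(a). We may assume that $\delta(M)=1$, and we must show that $\Lambda\lesssim\|M\|^2$. Lemma \ref{lem:formula} gives $\|R_i(\la)\|_2\ge w_{d_i}(\la)$. Squaring and averaging on the unit circle, we get
\begin{equation}\label{eq:easy}
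\|M\|^2\ge m+D.
\end{equation}
It remains to prove that $\Omega\lesssim n\|M\|^2$. For $j\ge0$ define
\[
I_j=\{i:2^j\le d_i<2^{j+1}\},\quad m_j=|I_j|,\quad f_j=\sum_{i\in I_j}\|R_i\|^2,\quad \omega_j=2^jm_j^2 .
\]
Then
\begin{equation}\label{eq:dyadic}
\sum_j\omega_j\le\Omega\le2\sum_{j,l}2^{-|j-l|/2}\sqrt{\omega_j\omega_l}\lesssim\sum_j\omega_j .
\end{equation}

Consider the following smooth functions of $\la\in\CC$, in which $M'$ is the derivative of $M$:
\[
X=M^*(MM^*)^{-1},\qquad B=(I-XM)(M')^*X^*,\qquad \varphi=\log\det(MM^*).
\]
The matrix $I-XM$ is an orthogonal projector of rank $n$, and $X^*X=(MM^*)^{-1}$. Differentiation gives $\db X=(I-XM)(M')^*(MM^*)^{-1}$ and $\partial\varphi=\tr(M'X)$. Also, $XW$ is the pseudoinverse of $W^{-1}M$. Therefore
\begin{equation}\label{eq:ident}
\db X=BX,\qquad \db\partial\varphi=\|B\|_F^2,\qquad \rank B\le n,\qquad \|XW\|_2\le1 .
\end{equation}
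The function $\Phi(u)=\av{\varphi}_u$ is convex, since
\begin{equation}\label{eq:Phi}
\Phi''(u)=4e^{2u}\av{\|B\|_F^2}_u .
\end{equation}
It is bounded as $u\to-\infty$. The maximal minors of $M$ have degree at most $D$, so $\Phi(u)\le2Du+O(1)$ as $u\to\infty$. Thus $0\le\Phi'\le2D$. We describe the distribution of $\Phi''$ by the numbers
\[
\nu_j=2^{-j}\int_{|u|\ge2^{-j}}\Phi''(u)\,du\le 2^{1-j}D,\qquad
\Theta_j=\sum_{l\ge0}\bigl(\min\{1,2^{l-j}\}\,\nu_l\bigr)^{1/2}\qquad(j\ge0).
\]

Let $X_j$ be the submatrix of $X$ formed by the columns $i$ with $d_i\ge2^j$, and let $s_j$ be the number of these columns. The first lemma uses the low rank of $\db X$ to bound the sum of all the singular values of $X_j$.

\begin{lemma}\label{lem:cauchy}
If $s_j>0$, there is $t\in[2^{-j-1},2^{-j}]$ such that
\begin{equation}\label{eq:nuclear}
\av{\|X_j\|_*}_{-t}^2\lesssim n2^{-j}\Theta_j^2 .
\end{equation}
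Consequently, for all $j\ge0$,
\begin{equation}\label{eq:cube}
m_j^3\lesssim n2^{-j}f_j\Theta_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $q=2^j$. By \eqref{eq:ident}, $\|X_j\|_2\le1/w_q$ and $\|\db X_j\|_*\le\sqrt n\,\|B\|_F/w_q$. Let $1/(2q)\le t\le1/q$, let $|\zeta|=e^{-t}$, and set $p_\zeta(\la)=q^{-1}\sum_{l=0}^{q-1}(\la/\zeta)^l$. The function $p_\zeta X_j$ equals $X_j(\zeta)$ at $\zeta$ and tends to zero at infinity. The Cauchy--Pompeiu formula on large discs yields
\begin{equation}\label{eq:CP}
\|X_j(\zeta)\|_*\le\frac{\sqrt n}{\pi}\int_\CC\frac{|p_\zeta(\la)|}{w_q(\la)\,|\la-\zeta|}\,\|B(\la)\|_F\,dA(\la).
\end{equation}
On the circle $|\zeta|=e^{-t}$, the mean of $|p_\zeta(\la)|^2$ is at most $e^2q^{-2}w_{q-1}(\la)^2$, and the mean of $|\la-\zeta|^{-2}$ is $|e^{2u}-e^{-2t}|^{-1}$. Moreover, $w_{q-1}/w_q\le\min\{1,e^{-u}\}$. By the Cauchy--Schwarz inequality, $e^u$ times the mean of the fraction in the integrand of \eqref{eq:CP} is at most
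\[
\frac eq\,\frac{\min\{e^u,1\}}{|e^{2u}-e^{-2t}|^{1/2}}
\le\frac{e^2}{q}\bigl(e^{2|u+t|}-1\bigr)^{-1/2}
\lesssim\frac{e^{-|u|/2}}{q\,|u+t|^{1/2}} .
\]
The average of the last expression over $t\in[1/(2q),1/q]$ is $\lesssim\kappa(u)/q$, where $\kappa(u)=e^{-|u|/2}(|u|+1/q)^{-1/2}$. We integrate in polar coordinates and use $e^u\av{\|B\|_F}_u\le\frac12\Phi''(u)^{1/2}$, which follows from \eqref{eq:Phi}. For some $t$ in this interval we obtain
\[
\av{\|X_j\|_*}_{-t}\lesssim\frac{\sqrt n}{q}\int_{\mathbb R}\kappa(u)\,\Phi''(u)^{1/2}\,du .
\]
Split the domain into $U_0=\{|u|\ge1\}$ and $U_l=\{2^{-l}\le|u|<2^{1-l}\}$, $l\ge1$. We have $\int_{U_l}\kappa^2\lesssim\min\{1,2^{j-l}\}$ and $\int_{U_l}\Phi''\le2^l\nu_l$. The Cauchy--Schwarz inequality on each $U_l$ gives \eqref{eq:nuclear}.

For \eqref{eq:cube}, assume $m_j>0$. The rows $M_{I_j}$ of $M$ and the corresponding columns of $X$ have the identity as their product. Take determinants and apply the arithmetic-geometric mean inequality to the singular values of both factors. This gives $m_j^3\le\|M_{I_j}(\zeta)\|_F^2\,\|X_j(\zeta)\|_*^2$. Averaging logarithms on $|\zeta|=e^{-t}$ and using concavity, we get $m_j^3\le f_j\av{\|X_j\|_*}_{-t}^2$.
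\end{proof}

The bound $\nu_j\le2^{1-j}D$ is too weak when the degrees are unbalanced. The second lemma improves it by using \eqref{eq:nuclear} once more. We write $\log_+=\max\{\log,0\}$.

\begin{lemma}\label{lem:jensen}
There is an absolute constant $C_0$ such that, for all $j\ge0$,
\[
\nu_j\lesssim\sum_{l<j}2^{l-j}m_l+\sum_{l\ge j,\ m_l>0}m_l\log_+\frac{C_0\,nf_l\,\Theta_j^2}{2^jm_l^3}.
\]
\end{lemma}

\begin{proof}
If $s_j=0$, this follows from $\nu_j\le2^{1-j}D$. Otherwise, let $M_-$ consist of the rows with $d_i<2^j$. The Schur complement of $M_-M_-^*$ in $MM^*$ is $(X_j^*X_j)^{-1}$. Hence $\Phi=\Phi_-+\Psi$, where
\[
\Phi_-(u)=\av{\log\det M_-M_-^*}_u,\qquad \Psi(u)=-\av{\log\det X_j^*X_j}_u,
\]
and $\Phi_-=0$ if $M_-$ is empty. The argument used for $\Phi$ gives $0\le\Phi_-'\le4\sum_{l<j}2^lm_l$.

The Schur complement is bounded above by the Gram matrix of the rows with $d_i\ge2^j$. Hadamard's inequality and concavity of the logarithm thus give
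\[
\Psi(0)\le\sum_{d_i\ge2^j}\log\|R_i\|^2\le\sum_{l\ge j,\ m_l>0}m_l\log(f_l/m_l).
\]
For $t$ as in Lemma \ref{lem:cauchy}, the arithmetic-geometric mean inequality and concavity give
\[
-\Psi(-t)\le s_j\log\bigl(\av{\|X_j\|_*}_{-t}^2/s_j^2\bigr).
\]
Since $s_j=\sum_{l\ge j}m_l$, these inequalities and \eqref{eq:nuclear} bound $\Psi(0)-\Psi(-t)$ by the second sum in the statement. By convexity of $\Phi$,
\[
\int_{-\infty}^{-2^{-j}}\Phi''\le\Phi'(-t)\le\frac{\Phi(0)-\Phi(-t)}{t}\le4\sum_{l<j}2^lm_l+\frac{\Psi(0)-\Psi(-t)}{t}.
\]
As $t\ge2^{-j-1}$, this bounds the part of $\nu_j$ that comes from $u<0$.

For the other part, apply the same argument to the row-wise reversal $\diag(\la^{d_i})M(1/\la)$. By Lemma \ref{lem:formula} its radius $\delta$ is also $1$. Its function $\Phi$ is $2Du+\Phi(-u)$, and its numbers $f_l$, $\nu_l$, and $\Theta_l$ are those of $M$.
\end{proof}

Lemma \ref{lem:jensen} bounds the numbers $\nu_j$ in terms of their own logarithms, and this is enough to finish the argument.

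\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Define the positive numbers
\[
a_j=\sum_{l\ge0}2^{-|j-l|/2}(\omega_l+nf_l),\qquad b_j=(2^{-j}a_j)^{1/2}.
\]
Since $a_l\le2^{|j-l|/2}a_j$, they satisfy
\begin{equation}\label{eq:env}
m_l\le b_l,\qquad nf_l\le2^lb_l^2,\qquad \min\{1,2^{l-j}\}\,b_l\le2^{-|j-l|/4}b_j .
\end{equation}
The number $K=\max\{1,\sup_j\nu_j/b_j\}$ is finite, because $\nu_j\le2^{1-j}D$ and $b_j\ge2^{-3j/4}b_0$. By \eqref{eq:env}, $\Theta_j^2\lesssim Kb_j$, and the first sum in Lemma \ref{lem:jensen} is $\lesssim b_j$.

Consider the term $l\ge j$ of the second sum, and put $\beta=2^{-(l-j)/4}b_j$, so that $\beta\ge b_l\ge m_l$. The argument of the logarithm is $\lesssim K2^{5(l-j)/4}(\beta/m_l)^3$. Since $m_l\log(\beta/m_l)\le\beta$, the term is $\lesssim\beta(1+\log K+l-j)$. Summing over $l$ gives $\nu_j\lesssim b_j(1+\log K)$ for all $j$. Thus $K\lesssim1+\log K$, which forces $K\lesssim1$.

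Now \eqref{eq:cube} gives $m_j^3\lesssim n2^{-j}f_jb_j$, that is, $\omega_j\lesssim(nf_j)^{2/3}a_j^{1/3}$. By \eqref{eq:dyadic} and H\"older's inequality,
\[
\Omega\lesssim\bigl(n\|M\|^2\bigr)^{2/3}\Bigl(\sum_ja_j\Bigr)^{1/3}\lesssim\bigl(n\|M\|^2\bigr)^{2/3}\bigl(\Omega+n\|M\|^2\bigr)^{1/3}.
\]
Hence $\Omega\lesssim n\|M\|^2$. Together with \eqref{eq:easy}, this proves $\Lambda\lesssim\|M\|^2$.
\end{proof}

\section{Robustness of almost homogeneous minimal indices}\label{sec:crit}

A bound on the smallest singular value of $T_k(M)$ controls polynomial solutions $y$ of $M(\la)y=p(\la)$. We show in this section that it is enough to control smooth solutions that are close to being holomorphic. The reason is that changing a minimal index requires a definite departure from holomorphy.

\begin{lemma}\label{lem:energy}
Let $g_1,\ldots,g_n$ be integers, and put $|v|_\la^2=\sum_\alpha(1+|\la|^2)^{g_\alpha}|v_\alpha|^2$ for $v\in\CC^n$. Let $s:\CC\to\CC^n$ be smooth, nowhere zero, and holomorphic outside a compact set. If $|s(\la)|_\la=O(|\la|^\kappa)$ at infinity for an integer $\kappa<\min_\alpha g_\alpha$, then
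\[
\int_\CC\frac{|\db s|_\la^2}{|s|_\la^2}\,dA\ge\pi .
\]
\end{lemma}

\begin{proof}
Subtracting the same integer from $\kappa$ and all the $g_\alpha$, we may assume that $g_\alpha\ge0$ and $\kappa\le-1$. Put $h=\diag((1+|\la|^2)^{g_\alpha})$, $\nabla s=h^{-1}\partial(hs)$, and
\[
a=\frac{s^*h\nabla s}{|s|_\la^2},\qquad b=\frac{s^*h\,\db s}{|s|_\la^2}.
\]
Then $\partial\log|s|_\la^2=a+\bar b$, and differentiation gives
\[
\db a-\partial b=\frac{|\nabla s|_\la^2-|\db s|_\la^2+s^*h\,\db(h^{-1}\partial h)\,s}{|s|_\la^2}-|a|^2+|b|^2\ge-\frac{|\db s|_\la^2}{|s|_\la^2}.
\]
The inequality holds because $|a|\le|\nabla s|_\la/|s|_\la$ and $\db(h^{-1}\partial h)=(1+|\la|^2)^{-2}\diag(g_\alpha)$ is positive semidefinite.

Since $b$ has compact support, $\int\partial b\,dA=0$. The entries of $s$ extend holomorphically to infinity. Hence, for large $|\la|$, $|s|_\la^2=|\la|^{-2p}\psi(1/\la)$, with an integer $p\ge1$ and a function $\psi$ that is smooth and positive near $0$. Thus $a=-p/\la+O(|\la|^{-2})$, and Stokes' theorem gives $\int\db a\,dA=-\pi p$. Integrating the inequality completes the proof.
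\end{proof}

Call a polynomial vector $p\in\CC[\la]^m$ \emph{admissible} if $\deg p_i\le d_i$ for all $i$. These vectors are the possible columns of a perturbation. The condition number of a matrix of full column rank is the ratio of its extreme singular values.

\begin{theorem}\label{thm:crit}
Let $M(\la)\in\Pd$. Let the columns of $N(\la)\in\CC[\la]^{(m+n)\times n}$ be a minimal basis with $MN=0$ and with degrees $k_1,\ldots,k_n$ that differ by at most one. Put $J(\la)=\diag((1+|\la|^2)^{k_\alpha/2})$. Assume that there are a compact set $\Gamma\subset\CC$ and numbers $K_1\ge1$, $K_2>0$ such that:
\begin{itemize}
\item[\rm(a)] the condition number of $NJ^{-1}$ is at most $K_1$ on $\Gamma$;
\item[\rm(b)] for every admissible $p$ there is a smooth $y:\CC\to\CC^{m+n}$, with $\db y=0$ outside $\Gamma$, such that
\[
My=p,\qquad \sup_\la\|y(\la)\|_2\le K_2\|p\|,\qquad \int_\CC\|\db y\|_2^2\,dA\le K_2^2\|p\|^2 .
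\]
\end{itemize}
Then $M\in\mathcal G$ and $\delta_*(M)\ge1/(2K_1K_2)$.
\end{theorem}

\begin{proof}
Given $\la_0\in\CC$ and a unit vector $v\in\CC^m$, there is an admissible $p$ with $\|p\|=1$ and $p(\la_0)=W(\la_0)v$. So (b) and Lemma \ref{lem:formula} give $\delta(M)\ge1/K_2$. In particular, the columns of $N(\la_0)$ span the kernel of $M(\la_0)$ for every $\la_0$.

Let $\|\Delta\|<1/(2K_1K_2)$. Applying (b) to each column of $\Delta$, we get a smooth square matrix $Y$, holomorphic outside $\Gamma$, with
\[
M+\Delta=M(I+Y),\qquad \|Y\|_2\le\frac12,\qquad \int_\CC\|\db Y\|_F^2\,dA<\frac1{4K_1^2}.
\]
By Lemma \ref{lem:formula}, $M+\Delta\in\mathcal B$. Let $\widetilde N$ be a minimal basis of its right null space, with column degrees $\kappa_1,\ldots,\kappa_n$. Then $(I+Y)\widetilde N=NS$ for a smooth and everywhere invertible $n\times n$ matrix $S$. Applying $\db$ gives $\db S=FS$, where $F=N^\dagger(\db Y)(I+Y)^{-1}N$ and $\dagger$ denotes the pseudoinverse. Since $JN^\dagger=(NJ^{-1})^\dagger$, assumption (a) implies
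\begin{equation}\label{eq:small}
\int_\CC\|JFJ^{-1}\|_2^2\,dA\le4K_1^2\int_\CC\|\db Y\|_F^2\,dA<1 .
\end{equation}

Let $s$ be column $\beta$ of $S$. The matrix $N\diag(\la^{-k_\alpha})$ has a limit of full rank at infinity, so $\|Js\|_2=O(\|Ns\|_2)=O(|\la|^{\kappa_\beta})$. Lemma \ref{lem:energy} with $g_\alpha=k_\alpha$ and \eqref{eq:small} show that $\kappa_\beta\ge\min_\alpha k_\alpha$.

Next let $s^T$ be row $\beta$ of $S^{-1}$, so that $\db s^T=-s^TF$. From $\widetilde NS^{-1}=(I+Y)^{-1}N$ we get in the same way $s_\alpha=O(|\la|^{k_\alpha-\kappa_\beta})$, that is, $\|s^TJ^{-1}\|_2=O(|\la|^{-\kappa_\beta})$. Lemma \ref{lem:energy} with $g_\alpha=-k_\alpha$ and \eqref{eq:small} show that $\kappa_\beta\le\max_\alpha k_\alpha$.

The $\kappa_\beta$ therefore differ by at most one, and $M+\Delta\in\mathcal G$ by Theorem \ref{thm:known}(c).
\end{proof}

\section{Full-trimmed-Sylvester-rank matrices of optimal robustness}\label{sec:constr}

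To prove Theorem \ref{thm:main}(b), we construct $M(\la)$ with $\|M\|^2\lesssim\Lambda$ and $\delta_*(M)\gtrsim1$. If $D\le n$, take $T_1(M)=[\,I_{m+D}\ \ 0\,]$. Then $\|M\|^2=m+D$, and $\delta_*(M)\ge1$ by Theorem \ref{thm:known}(d).

If $D>n$, we will verify the hypotheses of Theorem \ref{thm:crit} with $K_1,K_2\lesssim1$. Rows of degree zero can be appended as a direct summand equal to an identity matrix. This preserves the hypotheses, with $N$ padded by zeros, and adds the same amount to $\|M\|^2$ and to $\Lambda$. So, after a row permutation, we assume in the rest of the section that
\[
d_1\ge\cdots\ge d_m\ge1,\qquad D>n .
\]
We put $d_i=0$ for $i>m$. Let $k_1\ge\cdots\ge k_n\ge k_1-1$ be the integers with sum $D$.

The rows of small degree will be distributed among $n$ weighted bidiagonal chains. The rows of large degree will form a zigzag matrix, called the head, that compensates for the unequal total degrees of the chains.

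\subsection{Definition of the matrix}

Put $D_i=d_1+\cdots+d_i$ and $D_0=0$. Let $r\ge1$ be the smallest index with $D_r\ge2nd_{r+1}$, and let $E=D_r/n$. For $1\le\alpha\le n$ and $g\ge1$ set
\[
d_{\alpha,g}=d_{r+(g-1)n+\alpha},\qquad \bar d_g=d_{1,g},\qquad \ell_\alpha=\sum_gd_{\alpha,g},\qquad \veps_\alpha=k_\alpha-\ell_\alpha .
\]
Let $G_\alpha$ be the number of positive $d_{\alpha,g}$, and $G=G_1$. Then $G-1\le G_\alpha\le G$, and
\begin{equation}\label{eq:interlace}
\bar d_{g+1}\le d_{\alpha,g}\le\bar d_g,\qquad \ell_1\ge\cdots\ge\ell_n\ge\ell_1-\bar d_1 .
\end{equation}
The $\veps_\alpha$ add up to $D_r$, and
\begin{equation}\label{eq:sizes}
E\ge1,\qquad \bar d_1\le E/2,\qquad E/2\le\veps_\alpha\le2E,\qquad d_i>E/3\quad(i\le r).
\end{equation}
Indeed, $\bar d_1\le E/2$ by the choice of $r$. If $r<m$, then $\bar d_1\ge1$, and the $\veps_\alpha$ have mean $E$ and differ by at most $\bar d_1$, since $k_\alpha$ and $\ell_\alpha$ are both nonincreasing. If $r=m$, then $E>1$ and $\veps_\alpha\in\{\lfloor E\rfloor,\lceil E\rceil\}$. Finally, $D_{r-1}<2nd_r$ gives $D_r<3nd_r$.

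\medskip\noindent\emph{The head.}
Put $Q_\alpha=\veps_1+\cdots+\veps_\alpha$ and $Q_0=0$. Arrange the $r+n$ numbers
\[
0,\quad D_1,\ldots,D_{r-1},\quad Q_1,\ldots,Q_{n-1},\quad D_r
\]
in a list $z_1\le\cdots\le z_{r+n}$, keeping repetitions and breaking ties arbitrarily. We call the indices of this list nodes. The first node represents both $D_0$ and $Q_0$, the last represents both $D_r$ and $Q_n$, and each other node represents a single $D_i$ or a single $Q_\alpha$. Let $\mathcal R_i$ be the interval of nodes from that of $D_{i-1}$ to that of $D_i$. Let $\mathcal N_\alpha$ be the interval from that of $Q_{\alpha-1}$ to that of $Q_\alpha$. Endpoints are included, and $o_\alpha$ denotes the first node of $\mathcal N_\alpha$.

We describe the rows of $M(\la)$ as linear forms in variables that label the columns. The first $r$ rows involve the variables $x_1,\ldots,x_{r+n}$ and are
\begin{equation}\label{eq:head}
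\sqrt E\sum_{b\in\mathcal R_i}\la^{z_b-D_{i-1}}x_b,\qquad 1\le i\le r .
\end{equation}

\medskip\noindent\emph{The chains.}
Divide $\{1,\ldots,G\}$ into classes according to the value of $j(g)=\lfloor\log_2\bar d_g\rfloor$. Let $\mu_g$ be the size of the class of $g$, and let $\iota_g$ be the number of elements of this class that are smaller than $g$. Define
\[
\tau_g=2^{-j(g)}\Bigl(1+\frac{\iota_g}{2\mu_g}\Bigr),\qquad \eta_g=\bar d_g\tau_g\in[1,3),\qquad \gamma_g=(\bar d_g\mu_g)^{1/2}.
\]
Chain $\alpha$ starts at the head variable $x_{\alpha,0}:=x_{o_\alpha}$ and has new variables $x_{\alpha,1},\ldots,x_{\alpha,G_\alpha}$. Its rows are
\begin{equation}\label{eq:chain}
\gamma_g\bigl(e^{-\eta_g}\la^{d_{\alpha,g}}x_{\alpha,g-1}-x_{\alpha,g}\bigr),\qquad1\le g\le G_\alpha .
\end{equation}
We place this row in position $r+(g-1)n+\alpha$. The rows \eqref{eq:head} and \eqref{eq:chain} then define a real matrix $M(\la)\in\Pd$ whose nonzero entries are monomials.

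\begin{example}
For $n=2$ and $\ud=(8,2,1,1)$ we get $r=1$, $E=4$, $(\ell_1,\ell_2)=(3,1)$, $(\veps_1,\veps_2)=(3,5)$, and
\[
M(\la)=\diag(2,\sqrt2,\sqrt2,1)
\begin{bmatrix}1&\la^3&\la^8&0&0&0\\ \la^2/e&0&0&-1&0&0\\ 0&\la/e&0&0&-1&0\\ 0&0&0&\la/e&0&-1\end{bmatrix}.
\]
Its right null space is spanned by $(-\la^3,1,0,-\la^5/e,\la/e,-\la^6/e^2)^T$ and $(0,\la^5,-1,0,\la^6/e,0)^T$, both of degree $6$.
\end{example}

\begin{lemma}\label{lem:norm}
$\|M\|^2\lesssim D+\Omega/n$.
\end{lemma}

\begin{proof}
The head contributes $E(2r+n-1)\le7D_r$, by \eqref{eq:sizes}. The chains contribute at most
\[
2n\sum_g\bar d_g\mu_g\le4n\sum_{g,g'}\min\{\bar d_g,\bar d_{g'}\}\le8n\sum_gg\,\bar d_g .
\]
Here $n\bar d_1\le D$. For $g\ge2$, each of the $n$ indices $i$ with $r+(g-2)n<i\le r+(g-1)n$ satisfies $g\bar d_g\le(2+i/n)d_i$. Since $\Omega=\sum_i(2i-1)d_i$, we obtain $n\sum_gg\bar d_g\le3D+\Omega/n$.
\end{proof}

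\subsection{Estimates for the chains}

The rows of chain $\alpha$ annihilate the vector $c_\alpha(\la)$ of degree $\ell_\alpha$ with entries
\[
c_{\alpha,l}=\prod_{g=1}^le^{-\eta_g}\la^{d_{\alpha,g}},\qquad0\le l\le G_\alpha .
\]
Although the chains have different degrees, these vectors have comparable growth.

\begin{lemma}\label{lem:growth}
If $u\le1/E$, then $\|c_\alpha(\la)\|_2\lesssim1$. If $u\ge0$, then $|\la|^{-\ell_\alpha}\|c_\alpha(\la)\|_2\asymp|\la|^{-\ell_\beta}\|c_\beta(\la)\|_2$ for all $\alpha,\beta$.
\end{lemma}

\begin{proof}
For $u\le1/E$, each factor of $c_{\alpha,l}$ has modulus at most $e^{-1/2}$, by \eqref{eq:sizes}. For $u\ge0$ put
\[
t_{\alpha,l}=\exp\Bigl(-\sum_{g\le l}\eta_g-u\sum_{g>l}d_{\alpha,g}\Bigr),\qquad0\le l\le G .
\]
For $l\le G_\alpha$ this is $|\la|^{-\ell_\alpha}|c_{\alpha,l}|$. If $G_\alpha=G-1$, the additional term $t_{\alpha,G}$ is at most $t_{\alpha,G-1}$. Since $d_{\beta,g+1}\le d_{\alpha,g}$, we have $t_{\alpha,l}\le e^3t_{\beta,l+1}$ for $l<G$. Also $t_{\alpha,G}=t_{\beta,G}$. Summing squares proves the claim.
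\end{proof}

The next lemma is the reason for the choice of the weights.

\begin{lemma}\label{lem:chain}
Fix $\alpha$, and let $p=(p_1,\ldots,p_{G_\alpha})$ with $\deg p_g\le d_{\alpha,g}$. There is a smooth vector $y=(y_0,\ldots,y_{G_\alpha})$ at which the rows \eqref{eq:chain} take the values $p_g$, and such that
\[
\sup_\la\|y\|_2\lesssim\|p\|,\qquad\int_\CC\|\db y\|_2^2\,dA\lesssim\|p\|^2 .
\]
Moreover, $y_0=0$ for $u\le1/E$, and $\db y=0$ unless $1/E\le u\le2$.
\end{lemma}

\begin{proof}
Write $c_l=c_{\alpha,l}$, and put $\theta_g=1/(8\sqrt{\mu_g})$ and $h_g=2^{-j(g)}\theta_g$. Then
\begin{equation}\label{eq:windows}
\tau_g\in2^{-j(g)}[1,\tfrac32],\qquad[\tau_g-h_g,\tau_g+h_g]\subset2^{-j(g)}[\tfrac78,\tfrac{13}8]\subset[1/E,2].
\end{equation}

\emph{Step 1: separation of the numbers $\tau_g$.} Fix $i$. For every set $\mathcal S\subset\{1,\ldots,G\}\setminus\{i\}$,
\begin{equation}\label{eq:sep}
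\sum_{g\in\mathcal S}\bar d_g\bigl(|\tau_g-\tau_i|-h_i\bigr)\ge\sum_{g\in\mathcal S}\max\{\theta_i,\theta_g\}-1 .
\end{equation}
Indeed, if $g$ and $i$ are in different classes, then the term on the left is at least $3/16$ by \eqref{eq:windows}, while all the $\theta$'s are at most $1/8$. If they are in the same class, then $\theta_g=\theta_i$, and the term is at least $\theta_i$ when $|g-i|\ge\sqrt{\mu_i}/2$. At most $\sqrt{\mu_i}$ terms remain, and each is at least $-2\theta_i$. They cause a total loss of at most $3/8$.

\emph{Step 2: decay along the chain.} For $1\le i\le G_\alpha$ and $0\le l\le G_\alpha$, let
\[
\xi_{li}=\exp\Bigl(-\sum_{g\text{ strictly between }l\text{ and }i}\max\{\theta_i,\theta_g\}\Bigr).
\]
We claim that
\begin{equation}\label{eq:decay}
\Bigl|\frac{c_l}{c_i}\Bigr|\max\{1,|\la|^{d_{\alpha,i}}\}\lesssim\xi_{li}
\qquad\text{if}\quad
\begin{cases}l\ge i\ \text{ and }\ u\le\tau_i+h_i,\ \text{ or}\\ l<i\ \text{ and }\ u\ge\tau_i-h_i .\end{cases}
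\end{equation}
Note that $\tau_g$ increases with $g$. In the first case $c_l/c_i$ is a monomial, so it suffices to take $u=\tau_i+h_i$. Then $d_{\alpha,i}u\le4$ and $\log|c_l/c_i|\le-\sum_{i<g\le l}\bar d_g(\tau_g-u)$, and \eqref{eq:sep} applies. In the second case $u>0$ and, by $d_{\alpha,g}\ge\bar d_{g+1}$, the logarithm of the left-hand side of \eqref{eq:decay} is
\[
\sum_{l<g\le i}\eta_g-u\sum_{l<g<i}d_{\alpha,g}\le\eta_{l+1}+\eta_i-\sum_{l+1<g<i}\bar d_g(u-\tau_g).
\]
Again \eqref{eq:sep} applies, and the missing index $g=l+1$ costs at most $1/8$. This proves \eqref{eq:decay}.

A geometric series gives $\sum_l\theta_i\xi_{li}\lesssim1$. We also have $\sum_i\theta_i\xi_{li}\lesssim1$. To see this, replace $\max\{\theta_i,\theta_g\}$ by $\theta_g$ and use $\theta_i\lesssim1-e^{-\theta_i}$, after which the sums over $i>l$ and over $i<l$ telescope. Thus the matrix $(\theta_i\xi_{li})$ has bounded row and column sums, and its spectral norm is $\lesssim1$.

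\emph{Step 3: the solution.} Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\chi_i(\la)=\chi((u-\tau_i)/h_i)$ and
\[
y_l=\sum_{i=1}^{G_\alpha}\frac{p_i}{\gamma_i}\,\frac{c_l}{c_i}\,\bigl(\chi_i-\mathbf 1_{l\ge i}\bigr).
\]
These functions are smooth on $\CC$, because $\chi_i$ vanishes near $0$. Substitution shows that row $g$ of \eqref{eq:chain} takes the value $p_g$. The assertions about supports follow from \eqref{eq:windows}. By the Cauchy--Schwarz inequality,
\[
|p_i(\la)|/\gamma_i\lesssim\theta_i\max\{1,|\la|^{d_{\alpha,i}}\}\,\|p_i\| .
\]
The factor $\chi_i-\mathbf 1_{l\ge i}$ vanishes outside the two cases of \eqref{eq:decay}. Hence $|y_l|\lesssim\sum_i\theta_i\xi_{li}\|p_i\|$, and Step 2 gives $\|y\|_2\lesssim\|p\|$.

Finally, $\db y=c_\alpha\sum_ip_i\,\db\chi_i/(\gamma_ic_i)$. Both $\|c_\alpha\|_2$ and $\bar\la\,\db\chi_i$ are radial functions. The exponents of the Laurent polynomial $p_i/c_i$ lie in $[-\deg c_i,-\deg c_{i-1}]$. Therefore distinct terms with indices of equal parity are orthogonal on every circle centered at $0$. On the support of $\db\chi_i$, \eqref{eq:decay} holds for all $l$, and $\sum_l\xi_{li}^2\lesssim1/\theta_i$. Since $\av{|p_i|^2}_u\le\max\{1,e^{2ud_{\alpha,i}}\}\|p_i\|^2$ and $\int|\db\chi_i|^2dA\lesssim1/h_i$, we obtain
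\[
\int_\CC\|\db y\|_2^2\,dA\lesssim\sum_i\frac{\|p_i\|^2}{\gamma_i^2\theta_ih_i}\le64\|p\|^2 .\qedhere
\]
\end{proof}

\subsection{The dual basis and the end of the proof}

Each pair of consecutive nodes lies in exactly one $\mathcal R_i$ and exactly one $\mathcal N_\alpha$. Moreover, \emph{$\mathcal R_i\cap\mathcal N_\alpha$ is either empty or such a pair}. Indeed, the interior nodes of $\mathcal R_i$ represent $Q$'s and those of $\mathcal N_\alpha$ represent $D$'s, so the intersection has at most two nodes. A single common node would be the last node of one interval and the first node of the other, and no node has this property. Note also that $|\mathcal N_\alpha|\lesssim1$, by \eqref{eq:sizes}.

Let $V(\la)$ be the $(r+n)\times n$ matrix whose column $\alpha$ has entries $(-1)^b\la^{Q_\alpha-z_b}$ for $b\in\mathcal N_\alpha$, and zeros elsewhere. By the observation above, the rows \eqref{eq:head} annihilate $V$. For a vector $x$ of head variables, let $x_o=(x_{o_1},\ldots,x_{o_n})^T$. Let $\widehat x\in\CC^{m+n}$ be the extension of $x$ that equals $x_{o_\alpha}c_\alpha$ on chain $\alpha$, so that all the chain rows annihilate $\widehat x$. Extending each column, we obtain
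\[
N=\widehat V,\qquad MN=0 .
\]
The rows $o_1,\ldots,o_n$ of $V$ form a lower bidiagonal matrix $Z$, with $Z_{\alpha\alpha}=\pm\la^{\veps_\alpha}$ and $Z_{\alpha+1,\alpha}=\pm1$. For $\la\ne0$ put $U=VZ^{-1}$.

\begin{lemma}\label{lem:dual}
The columns of $N(\la)$ are a minimal basis with degrees $k_1,\ldots,k_n$. For $u\ge1/(2E)$, both $\|U\|_2$ and the condition number of $NJ^{-1}$ are $\lesssim1$.
\end{lemma}

\begin{proof}
Column $\alpha$ of $N$ has degree $\max\{\veps_\alpha+\ell_\alpha,\ell_{\alpha+1}\}=k_\alpha$, where $\ell_{n+1}=0$. The rows of $V$ at the last nodes of $\mathcal N_1,\ldots,\mathcal N_n$ form a triangular matrix with diagonal entries $\pm1$, so $N(\la)$ has full rank everywhere. The rows of $N$ at the last variables of the chains are nonzero multiples of the rows of $\diag(\la^{\ell_\alpha})Z$. Since $\ell_{\alpha+1}<k_\alpha$, the leading coefficients of the columns of $N$ are independent. Hence $N$ is a minimal basis.

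Let $u\ge1/(2E)$. The two bidiagonal matrices
\[
Z\diag(\la^{-\veps_\alpha})\qquad\text{and}\qquad\diag(\la^{\ell_\alpha})\,Z\diag(\la^{-k_\alpha})
\]
have diagonal entries $\pm1$ and subdiagonal entries of modulus at most $|\la|^{-\veps_\alpha}\le e^{-1/4}$. So they and their inverses have norms $\lesssim1$. The entries of $V\diag(\la^{-\veps_\alpha})$ have modulus at most $1$, and boundedly many are nonzero in each row and column. Therefore $\|U\|_2\lesssim1$.

For $s\in\CC^n$, the vector $Ns$ equals $UZs$ on the head and $(Zs)_\alpha c_\alpha$ on chain $\alpha$. Using $\|c_\alpha\|_2\ge1$ and Lemma \ref{lem:growth}, we get
\[
\|Ns\|_2^2\asymp\sum_\alpha|(Zs)_\alpha|^2\|c_\alpha\|_2^2\asymp|\la|^{-2\ell_1}\|c_1\|_2^2\,\|\diag(\la^{k_\alpha})s\|_2^2 .
\]
Finally, $\diag(\la^{k_\alpha})J^{-1}$ has condition number at most $\sqrt2$, because $|\la|\ge1$ and the $k_\alpha$ differ by at most one.
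\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\Gamma=\{\la:1/(2E)\le u\le2\}$. By Lemmas \ref{lem:norm} and \ref{lem:dual}, it remains to verify hypothesis (b) of Theorem \ref{thm:crit} with $K_2\lesssim1$. By linearity, it is enough to consider two cases.

\emph{Case 1: $p$ vanishes in the head rows.} Apply Lemma \ref{lem:chain} to each chain, and collect the $n$ initial entries $y_0$ in a vector $v(\la)$. Assign the values $Uv$ to the head variables. They agree with $v$ at the nodes $o_\alpha$, and the head rows annihilate them. Since $v=0$ for $u\le1/E$, and $U$ is holomorphic with norm $\lesssim1$ for $u>1/(2E)$, the resulting vector has all the required properties.

\emph{Case 2: $p$ vanishes in the chain rows.} Suppose first that $p$ has a single nonzero entry $\la^t$, in row $i\le r$. Put $z=D_{i-1}+t$. Choose nodes $b,b+1\in\mathcal R_i$ with $z_b\le z\le z_{b+1}$, and let $\mathcal N_\alpha$ contain this pair. Define head vectors $x^-$ and $x^+$, supported in $\mathcal N_\alpha$, by
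\[
x^-_a=\frac{(-1)^{a+b}}{\sqrt E}\la^{z-z_a}\,\mathbf 1_{a\le b},\qquad
x^+_a=-\frac{(-1)^{a+b}}{\sqrt E}\la^{z-z_a}\,\mathbf 1_{a>b}\qquad(a\in\mathcal N_\alpha).
\]
Row $i$ takes the value $\la^t$ at $x^-$. Every other head row meets the support of $x^-$ in no nodes or in two nodes whose contributions cancel. Also, $x^--x^+$ is a multiple of column $\alpha$ of $V$.

Extend these definitions linearly to all $p$ in Case 2. Then $x^-$ is a polynomial in $\la$ and $x^+$ is a polynomial in $1/\la$, both of degree at most $2E$. Each coefficient of $p$ contributes to boundedly many of their coefficients. Each of their coefficients receives at most two contributions, since each $z$ arises from at most two pairs $(i,t)$. So their coefficient norms are $\lesssim\|p\|/\sqrt E$. It follows that
\begin{equation}\label{eq:headbounds}
\begin{gathered}
\|x^-\|_2\lesssim\|p\|\quad\text{and}\quad\av{\|x^-\|_2^2}_u\lesssim\|p\|^2/E\qquad(u\le1/E),\\
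\|x^+\|_2\lesssim\|p\|\qquad(u\ge0).
\end{gathered}
\end{equation}
The map $x\mapsto x-Ux_o$ annihilates the columns of $V$. Hence
\[
x^\infty:=x^--Ux^-_o=x^+-Ux^+_o .
\]
This vector vanishes at the nodes $o_\alpha$, so its extension to the chains is zero. Its norm is $\lesssim\|p\|$ for $u\ge1/(2E)$.

With $\chi$ as in the proof of Lemma \ref{lem:chain}, let $\chi_0=\chi(4Eu-3)$. This function is $0$ for $u\le1/(2E)$ and $1$ for $u\ge1/E$. Set
\[
y=(1-\chi_0)\,\widehat{x^-}+\chi_0\,\widehat{x^\infty}.
\]
Then $y$ is smooth and $My=p$. By \eqref{eq:headbounds} and Lemma \ref{lem:growth}, $\|y\|_2\lesssim\|p\|$ everywhere. Moreover, $\db y$ is $-\db\chi_0$ times the extension of $Ux^-_o$. It is supported in $\Gamma$ and satisfies $\|\db y\|_2\lesssim|\db\chi_0|\,\|x^-\|_2$. Since $|\db\chi_0|$ is radial and $\int|\db\chi_0|^2dA\lesssim E$, \eqref{eq:headbounds} gives $\int\|\db y\|_2^2\,dA\lesssim\|p\|^2$.

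Theorem \ref{thm:crit} now yields $M\in\mathcal G$ and $\delta_*(M)\gtrsim1\gtrsim\|M\|/\sqrt\Lambda$.
\end{proof}

\section{On the estimates given by trimmed Sylvester matrices}\label{sec:comp}

For an integer $k\ge D/n$, put $\varrho_k(M)=\sigma_{km+D}(T_k(M))/\sqrt k$. This is the radius in \cite[Theorem 7.2(b)]{DV}, and the radius in \cite[Theorem 7.3]{DV} is at most $\varrho_k(M)$ with $k=\lceil D/n\rceil$. Those theorems are stated for $\|T_1(\Delta)\|_2$. They give the same numbers as lower bounds for $\delta(M)$ and $\delta_*(M)$, respectively, and for $\delta(M)$ the choice of norm is immaterial by Lemma \ref{lem:formula}. The following elementary lemma allows us to compare them with Theorem \ref{thm:main}.

\begin{lemma}\label{lem:comp}
Let $d=\max_id_i$ and $\Lambda_{\max}=m+D+\frac1n\sum_{i,j}\max\{d_i,d_j\}$. For every $M(\la)\in\Pd$ and every $k\ge D/n$,
\[
\varrho_k(M)\le\frac{2\|M\|}{\sqrt{\Lambda_{\max}}}\qquad\text{and}\qquad\varrho_k(M)\le\sqrt{\frac{d+1}{k}}\;\delta(M).
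\]
\end{lemma}

\begin{proof}
Since $\|T_k(M)\|_F^2=k\|M\|^2$, we have $\varrho_k(M)^2\le\|M\|^2/(km+D)$. From $k\ge\max\{1,D/n\}$ and $\sum_{i,j}\max\{d_i,d_j\}\le2mD$ we get $km+D\ge\Lambda_{\max}/4$. This proves the first inequality. For the second, write $\Delta=\sum_l\Delta_l\la^l$. Then $\|T_k(\Delta)\|_2\le\sum_l\|\Delta_l\|_2\le\sqrt{d+1}\,\|\Delta\|$, and Theorem \ref{thm:known}(b) gives $\delta(M)\ge\sigma_{km+D}(T_k(M))/\sqrt{d+1}$.
\end{proof}

\begin{example}
Let $n=1$, $\ud=(m^2,1,\ldots,1)$, and $\|M\|=1$. Then $\Lambda\asymp m^2$ and $\Lambda_{\max}\asymp m^3$. The largest true radius is of order $m^{-1}$, while $\varrho_k(M)\lesssim m^{-3/2}$ for every $M$ and every $k$. If instead all the row degrees are equal, then $\Lambda=\Lambda_{\max}$, but the second inequality gives $\varrho_k(M)\le\sqrt{2n/m}\,\delta(M)$. So the optimal order is again out of reach when $m/n$ is large.
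\end{example}

\section{Conclusions}\label{sec:concl}

For complex perturbations in the Frobenius norm, the largest relative robustness radius of a minimal basis with row degrees $d_1,\ldots,d_m$, not all zero, is of order $\Lambda^{-1/2}$, uniformly in all the parameters. No improvement of the robustness theorems in \cite{DV} can give a radius of larger order, for any matrix. This order is attained by sparse real matrices that keep their almost homogeneous right minimal indices throughout a ball of that size.

We have not tried to optimize the absolute constants. Two variants of the problem are also left open. Theorem \ref{thm:main}(a) uses complex perturbations, and we do not prove it when only real ones are allowed. If the spectral norm of $T_1$ is used for both $M$ and its perturbations, our results give the upper bound $C\sqrt{(m+n)/\Lambda}$ for both relative radii, but we do not claim that this bound is sharp.

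\end{document}
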